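# EXOGENOUS NOISE REPRESENTATIONS FOR THE LARGE DEVIATIONS OF RECURSIVE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Dupuis extended Freidlin's large deviations theorem for the algorithm $X_{n+1}=X_n+\varepsilon b(X_n,\xi_n)$ in $\mathbb R^d$ from exogenous noise and Lipschitz $b$ to state dependent noise and discontinuous $b$. We ask which action functionals are gained by this extension. Under Dupuis's assumptions, taken with constants uniform in the state, the functional is always that of an algorithm driven by one fixed exogenous noise, the past of an i.i.d. uniform sequence. The forcing term is continuous, and its modulus of continuity in the state is optimal up to a factor $6d$. It can be taken Lipschitz exactly when the Hamiltonian satisfies an older condition of Azencott and Ruget. For bounded independent steps, Dupuis's condition implies the older one up to an iterated logarithm. We find the sharp constant in this loss, and an algorithm for which the loss occurs. Finally, when independent steps are integer valued and their law varies with the state, no such continuous representation has exponentially fading memory.

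*Key words and phrases.* Large deviations, recursive algorithms, state dependent noise, exogenous noise, pressure function.

## 1. Introduction

Consider the recursion

$$X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon b(X^\varepsilon_n,\xi_n),\qquad X_0^\varepsilon=x\in\mathbb R^d, \tag{1.1}$$

and let $x^\varepsilon(t)$, $0\le t\le1$, be its linear interpolation with step $\varepsilon$. The noise is *exogenous* if the sequence $\{\xi_n\}$ is given in advance, with no reference to the state. Freidlin [7] proved a large deviations principle (L.D.P.) for exogenous noise and a bounded $b$ that is Lipschitz in $x$. Azencott and Ruget [2] treated *independent steps*, for which the law of $(X^\varepsilon_{n+1}-X^\varepsilon_n)/\varepsilon$ given the past is a prescribed measure $\mu_{X_n^\varepsilon}$. Dupuis [5] gave a framework that also admits correlated, state dependent noise.

The last class of models is much larger than the first. Our question is whether it has more action functionals. Can an algorithm with state dependent noise be replaced by one of Freidlin's type without changing its large deviations? The regularity of $b$ is the point here, since independent steps can always be written as a measurable function of the state and a uniform random variable.

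**The model.** By a *Hamiltonian* we mean a function $H(x,\alpha)$ on $\mathbb R^d\times\mathbb R^d$ that is convex and continuously differentiable in $\alpha$, with $|H(x,\alpha)|\le K|\alpha|$ and

$$|H(x,\alpha)-H(y,\alpha)|\le \bar K|x-y|(1+|\alpha|). \tag{1.2}$$

Let $\{x^\varepsilon\}$ be processes whose paths have a common Lipschitz constant, adapted to filtrations $\mathscr F^\varepsilon(t)$. We say that they are *governed by $H$* if there is $C$ such that, for all $\alpha$, $\Delta>0$ and $t\le1-\Delta$,

$$\limsup_{\varepsilon\to0}\ \operatorname*{ess\,sup}\left|\frac\varepsilon\Delta\log E\left[e^{\langle\alpha,x^\varepsilon(t+\Delta)-x^\varepsilon(t)\rangle/\varepsilon}\,\Big|\,\mathscr F^\varepsilon(t)\right]-H(x^\varepsilon(t),\alpha)\right|\le C\Delta(1+|\alpha|), \tag{1.3}$$

uniformly for starting points in compact sets. These are Assumptions A1 and A3 of [5], with $K$ and $\bar K$ uniform in the state. By [5, Theorems 2.1 and 3.2] they imply a L.D.P. with action functional

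$$S_x(\phi)=\int_0^1L(\phi,\dot\phi)\,dt,\qquad \phi(0)=x,$$

where $L(x,\cdot)$ is the Legendre transform of $H(x,\cdot)$.

The corresponding hypothesis of Azencott and Ruget, as quoted in [5, (4.2)], is

$$|H(x,\alpha)-H(y,\alpha)|\le\kappa|x-y|\,|\alpha|. \tag{1.4}$$

It differs from (1.2) only near $\alpha=0$, and this difference decides our question. We prove the following.

(1) *Every Hamiltonian has an exogenous representation.* One fixed noise serves for all $H$, and $b$ is continuous. A Lipschitz $b$ exists if and only if (1.4) holds. This is the case for uniformly ergodic Markov noise with Lipschitz log-densities and a bounded Lipschitz forcing term.

(2) *Condition (1.2) does give new functionals, but for bounded independent steps only barely.* For such steps $b$ can always be given the modulus $Cr\log\log(1/r)$, and in general this order cannot be improved.

(3) *State dependence is exchanged for long memory.* For integer valued independent steps whose law varies with the state, a continuous $b$ cannot forget the past of our noise exponentially fast at every state.

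Later work on state dependent noise, such as Kifer [12] and Hult, Lindhe, Nyquist and Wu [11], derives the functional from the model. The closest results in the inverse direction concern a single function of $\alpha$. Kucherenko and Quas [13] realize prescribed convex functions, away from the origin, as pressure functions of continuous potentials on a full shift. Hou, Lin and Tian [10] carry the realization of pressure functions further by means of Lazar's selection theorem, which we also use.

Applying such a theorem separately at each $x$ gives no regularity in $x$. We need a Lipschitz right inverse of the map from potentials to pressure functions, and we know of no earlier one. It is obtained from a bounded *linear* operator that turns the pressure into a maximum.

Section 2 constructs this operator, and Section 3 proves the representation theorem. Section 4 compares (1.2) with (1.4), and Section 5 deals with memory. Section 6 contains two examples. Two auxiliary lemmas are proved in the Appendix.

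NOTATION. $B_K$ is the closed ball of radius $K$ about the origin, $\|\cdot\|$ is the supremum norm, and $d_{\mathrm H}$ is the Hausdorff distance. For functions $G,G'$ of $\alpha$, we write $G^*$ for the Legendre transform and set

$$\rho(G,G')=\sup_{\alpha\ne0}\frac{|G(\alpha)-G'(\alpha)|}{|\alpha|}.$$

Given $H$, we abbreviate $\rho(H(x,\cdot),H(y,\cdot))$ to $\rho(x,y)$. Thus (1.4) reads $\rho(x,y)\le\kappa|x-y|$.

## 2. The noise

Let $\zeta_n$, $n\in\mathbb Z$, be i.i.d. with the uniform law $\lambda$ on an alphabet $\mathsf A$. Our main choice is $\mathsf A=[0,1]$, for which we set $h=\infty$. We also allow $\mathsf A=\{0,\dots,m-1\}$ with $m\ge2$, and then $h=\log m$. The *standard noise* is

$$\xi_n=(\zeta_n,\zeta_{n-1},\dots)\in\Xi=\mathsf A^{\mathbb N}.$$

Let $\sigma$ delete the first coordinate, so that $\sigma\xi_n=\xi_{n-1}$. The set $\mathscr M$ of $\sigma$-invariant probability measures is a metrizable Choquet simplex whose extreme points are the ergodic measures. For $w\in C(\Xi)$ and $Q\in\mathscr M$, put

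$$\Sigma_Nw=\sum_{k=0}^{N-1}w\circ\sigma^k,\qquad \hat w(Q)=\int w\,dQ.$$

We use the following standard facts [20, Chapter 6]. The specific relative entropy $I(Q)\in[0,h]$ with respect to $\lambda^{\mathbb N}$ is affine and lower semicontinuous (l.s.c.). For a finite alphabet it is $\log m$ minus the entropy of $Q$. Writing $a\xi$ for concatenation, we have

$$\Lambda(w):=\lim_{N\to\infty}\frac1N\log\int_{\mathsf A^N}e^{\Sigma_Nw(a\xi)}\lambda^N(da)=\sup_{Q\in\mathscr M}\,[\hat w(Q)-I(Q)]. \tag{2.1}$$

The convergence is uniform in $\xi$, because $w$ is uniformly continuous. It is also uniform for $w$ in compact sets, because all terms are 1-Lipschitz in $w$.

Throughout this section $U\subset[0,1]$ is compact and totally disconnected. The function $c:U\to[0,h]$ is continuous, is finite on a dense set, and vanishes at exactly one point $o$.

**THEOREM 2.1.** *For every $\eta>0$ there is a linear operator $T:C(U)\to C(\Xi)$ of norm at most $1+\eta$ such that*

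$$\Lambda(Tg)=\max_{u\in U}\,[g(u)-c(u)]\qquad\text{for all }g\in C(U).$$

The first two lemmas assign to each invariant measure a probability on $U$. The third is used to realize this assignment by functions of the noise while keeping their total size under control.

**LEMMA 2.1.** *There is a continuous injection $u\mapsto Q_u$ of $U$ into the ergodic measures with $I(Q_u)=c(u)$.*

PROOF. For $\mathsf A=[0,1]$, put $t=e^{-c(u)}$ and let $Q_u$ be the law of the i.i.d. sequence $(1-t)u+t\zeta_n$.

For a finite alphabet, the entropy of $(1-t)\delta_0+t\lambda$ increases strictly and continuously from $0$ to $\log m$ on $0\le t\le1$. Choose $t$ so that it equals $\log m-c(u)$, and let $W_n$ be i.i.d. with this law. Let $Z_n$ be the indicator of $\{(V+n\sqrt2)\bmod1<u\}$, where $V$ is uniform on $[0,1]$ and independent of $W$. (Labels of zero entropy are used similarly in [13].) Let $Q_u$ be the law of $W+Z$ modulo $m$. Since $Z$ is ergodic with zero entropy, $Q_u$ is ergodic and has the entropy of $W$.

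In both cases $Q_u$ is continuous in $u$, and $I(Q_u)=c(u)$ determines $t$. If $t=1$ then $u=o$. If $t<1$, the one dimensional marginal determines $u$. □

We recall Lazar's theorem [14, Theorem 3.1]. Let $\Gamma$ map a Choquet simplex into the nonempty closed convex subsets of a Fréchet space. Suppose that $\{Q:\Gamma(Q)\cap O\ne\emptyset\}$ is open for every open $O$, and that

$$t\Gamma(Q)+(1-t)\Gamma(Q')\subset\Gamma(tQ+(1-t)Q'),\qquad 0<t<1. \tag{2.2}$$

Then $\Gamma$ has a continuous affine selection. We apply this to subsets of the set $\mathscr P(U)$ of probabilities on $U$, which embeds affinely and homeomorphically in $\ell^2$.

**LEMMA 2.2.** *There is a continuous affine $\Psi:\mathscr M\to\mathscr P(U)$ such that $\Psi(Q_u)=\delta_u$ for all $u$, and $\int c\,d\Psi(Q)\le I(Q)$ for all $Q$.*

PROOF. Put $J\nu=\int Q_u\,\nu(du)$. By uniqueness of the ergodic decomposition, $J$ is an affine homeomorphism of $\mathscr P(U)$ onto a closed face $\mathscr M_0$ of $\mathscr M$.

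Take finite clopen partitions of $U$ with mesh tending to zero. Let $\nu_{k,u}$ be $\nu$ conditioned on the cell of the $k$th partition that contains $u$. Since $I$ is affine, $I(J\nu)=\int I(J\nu_{k,u})\,\nu(du)$. Fatou's lemma and the l.s.c. of $I$ then give

$$I(J\nu)\ge\int c\,d\nu. \tag{2.3}$$

Define $\Gamma(Q)=\{J^{-1}Q\}$ on $\mathscr M_0$, and $\Gamma(Q)=\{\nu:\int c\,d\nu\le I(Q)\}$ elsewhere. The latter sets are closed and convex, and contain $\delta_o$. If $tQ+(1-t)Q'$ lies in the face $\mathscr M_0$, then so do $Q$ and $Q'$, and (2.2) holds. Otherwise (2.2) follows from (2.3) and the affinity of $I$.

Now let $Q_n\to Q$ and $\nu\in\Gamma(Q)\cap O$, with $O$ open. We must show that $\Gamma(Q_n)$ eventually meets $O$. For the terms in $\mathscr M_0$ this follows from the continuity of $J^{-1}$ on the closed set $\mathscr M_0$. For the other terms it is clear if $\nu=\delta_o$.

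If $\nu\ne\delta_o$, then $O$ contains some $\nu'$ with $\int c\,d\nu'<\int c\,d\nu\le I(Q)$. Indeed, if $\int c\,d\nu$ is finite we mix $\nu$ with $\delta_o$, and otherwise we take a measure with finite support in $\{c<\infty\}$. Since $I$ is l.s.c., $\nu'\in\Gamma(Q_n)$ for all large $n$ with $Q_n\notin\mathscr M_0$.

Let $\Psi$ be the selection given by Lazar's theorem. □

**LEMMA 2.3.** *Let $w\in C(\Xi)$ and $\hat w=a_1+a_2$, where $a_1,a_2$ are nonnegative continuous affine functions on $\mathscr M$. For each $\eta>0$ there are $w_1,w_2\in C(\Xi)$ such that*

$$w_1+w_2=w,\qquad \hat w_j=a_j,\qquad |w_1|+|w_2|\le|w|+\eta\quad\text{pointwise}.$$

PROOF. Let $\delta=\eta/20$. By Lemma A.1 there are strictly positive $v_j\in C(\Xi)$ with $\hat v_j=a_j+\delta$. Put $v=v_1+v_2$ and $g=w-v$. Since $\hat g=-2\delta$, the same lemma gives $M$ with $\|\Sigma_Mg/M\|\le3\delta$.

For $0<\gamma<1/\|v\|$, the map $p\mapsto(1-\gamma v)\,p\circ\sigma+\gamma v_1$ is a strict contraction of $C(\Xi)$ that preserves the inequalities $0\le p\le1$. Let $p$ be its fixed point and $q=p\circ\sigma$. Then

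$$p-p\circ\sigma=\gamma(v_1-qv). \tag{2.4}$$

Integrating against invariant measures gives $\widehat{qv}=a_1+\delta$. Equation (2.4) also gives $\|q-q\circ\sigma\|\le\gamma\|v\|$. Hence, for small $\gamma$,

$$\|\widehat{qg}\|\le\|\Sigma_M(qg)/M\|\le3\delta+M\gamma\|v\|\,\|g\|\le4\delta.$$

It follows that $\|\widehat{qw}-a_1\|\le5\delta$. By Lemma A.1 there is $z\in C(\Xi)$ with $\hat z=a_1-\widehat{qw}$ and $\|z\|\le10\delta$. Take $w_1=qw+z$ and $w_2=(1-q)w-z$. □

REMARK. Along the noise, $p_n=p(\xi_n)$ obeys

$$p_n=p_{n-1}+\gamma[(1-p_{n-1})v_1(\xi_n)-p_{n-1}v_2(\xi_n)].$$

This is the routing rule of [5, Section 6]. Here it divides $w$ in the required proportions using only the past.

PROOF OF THEOREM 2.1. Choose clopen partitions $\mathscr A_0=\{U\},\mathscr A_1,\dots$ with mesh tending to zero, each obtained by splitting at most one cell of its predecessor in two. For a cell $A$, the function $a_A(Q)=\Psi(Q)(A)$ is nonnegative, continuous and affine.

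Start with $w_U=1$, and apply Lemma 2.3 with $\eta2^{-k}$ at the $k$th split. We obtain functions $w_A$, additive under splitting, such that

$$\hat w_A=a_A,\qquad \sum_{A\in\mathscr A_k}|w_A|\le1+\eta.$$

For $g$ constant on the cells of some $\mathscr A_k$, put $Tg=\sum_{A\in\mathscr A_k}g(A)w_A$. This does not depend on $k$, and $\|Tg\|\le(1+\eta)\|g\|$. Thus $T$ extends to $C(U)$, with $\widehat{Tg}(Q)=\int g\,d\Psi(Q)$. By Lemma 2.2,

$$\widehat{Tg}(Q)-I(Q)\le\int(g-c)\,d\Psi(Q)\le\max(g-c).$$

Equality holds for $Q=Q_u$ when $u$ maximizes $g-c$. Now use (2.1). □

## 3. Exogenous representations

We now consider the algorithm

$$Y^\varepsilon_{n+1}=Y^\varepsilon_n+\varepsilon b(Y^\varepsilon_n,\xi_n),\qquad Y^\varepsilon_0=x, \tag{3.1}$$

driven by the standard noise, and its interpolation $y^\varepsilon$.

**THEOREM 3.1.** *Let $H$ be a Hamiltonian. If the alphabet is finite, assume that $L\le\log m$ wherever $L$ is finite. Then there is a bounded continuous $b:\mathbb R^d\times\Xi\to\mathbb R^d$ such that (3.1) is governed by $H$ and*

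$$\rho(x,y)\le\sup_\xi|b(x,\xi)-b(y,\xi)|\le6d\,\rho(x,y)\qquad\text{for all }x,y. \tag{3.2}$$

*The first inequality holds for every bounded continuous $b$ for which (3.1) is governed by $H$. If $d=1$, the constant $6d$ can be replaced by any number greater than $1$.*

We first construct the right inverse announced in the Introduction. Let $\mathscr G$ be the class of convex functions $G$ on $\mathbb R^d$ that are differentiable at $0$, satisfy $|G(\alpha)|\le K|\alpha|$, and have $G^*\le h$ wherever $G^*$ is finite.

**LEMMA 3.1.** *There is a map $G\mapsto b_G$ from $\mathscr G$ to $C(\Xi;\mathbb R^d)$ such that*

$$\Lambda(\langle\alpha,b_G\rangle)=G(\alpha),\qquad\|b_G\|\le2K,\qquad\|b_G-b_{G'}\|\le6d\,\rho(G,G').$$

*If $d=1$, the constant $6d$ can be replaced by any number greater than $1$.*

PROOF. Put $F_G(l)=\{G^*\le l\}$ for $0\le l<\infty$, and let $F_G(\infty)$ be the closure of the union of these sets. All are compact convex subsets of $B_K$, and $F_G(0)=\{\nabla G(0)\}$. The map $l\mapsto F_G(l)$ is $d_{\mathrm H}$-continuous on $[0,\infty]$. Right continuity follows from compactness, left continuity from the convexity of $G^*$, and continuity at $\infty$ from the definition.

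With $\rho=\rho(G,G')$ we have $G\le G'+\rho|\cdot|$. Therefore $G^*(\beta)\ge\min_{|\beta'-\beta|\le\rho}G'^*(\beta')$ by [21, Theorem 16.4]; compare [5, Lemma 2.4]. By symmetry,

$$d_{\mathrm H}(F_G(l),F_{G'}(l))\le\rho(G,G'). \tag{3.3}$$

We parametrize these sets as in Ornelas [17]; see [6] for the use of this device in representing Hamiltonians by control problems. For compact convex $F$, let $\mathsf s(v,F)$ be the Steiner point of the intersection of $F$ with the closed ball of center $v$ and radius $2\operatorname{dist}(v,F)$. Then $\mathsf s(v,F)\in F$, and $\mathsf s(v,F)=v$ for $v\in F$. By [1, Theorem 9.4.1 and Lemma 9.4.2],

$$|\mathsf s(v,F)-\mathsf s(v',F')|\le5d\,\big(|v-v'|+d_{\mathrm H}(F,F')\big). \tag{3.4}$$

For $d=1$ we use the point of $F$ nearest to $v$ instead, and the constant in (3.4) becomes $1$.

Next we choose $U$ and $c$, independently of $G$. The Cantor set is the union of $\{0\}$ and its portions $C_k$ in $[2\cdot3^{-k},3^{1-k}]$, $k\ge1$. Fix $h=l_0>l_1>\cdots\to0$. Every compact metric space is a continuous image of the Cantor set, so there is a continuous surjection

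$$(c,v):C_k\to[l_k,l_{k-1}]\times B_K$$

for each $k$. Put $c(0)=0$ and $v(0)=0$, and let $U$ be the closure of $\{c<\infty\}$. The hypotheses of Section 2 hold with $o=0$.

Define $f_G(u)=\mathsf s(v(u),F_G(c(u)))$. This function is continuous away from $0$ by (3.4), and at $0$ because $F_G(0)$ is a single point. We have $G^*(f_G(u))\le c(u)$. Moreover, whenever $G^*(\beta)<\infty$ there is $u\in U$ with $c(u)=G^*(\beta)$ and $f_G(u)=\beta$. Hence

$$\max_u\,[\langle\alpha,f_G(u)\rangle-c(u)]=G(\alpha).$$

Take $T$ from Theorem 2.1 with $\eta\le1/5$, and put $b_G=Tf_G$ coordinatewise. Since $\langle\alpha,Tf\rangle=T\langle\alpha,f\rangle$, we get $\Lambda(\langle\alpha,b_G\rangle)=G(\alpha)$. For the same reason, $T$ has norm at most $1+\eta$ on vector valued functions. The remaining assertions follow from $|f_G|\le K$, (3.3) and (3.4). □

**LEMMA 3.2.** *Let $H$ be a Hamiltonian and let $b$ be bounded and continuous. Then (3.1) is governed by $H$ if and only if $\Lambda(\langle\alpha,b(x,\cdot)\rangle)=H(x,\alpha)$ for all $x$ and $\alpha$.*

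PROOF. Write $H_b(x,\alpha)=\Lambda(\langle\alpha,b(x,\cdot)\rangle)$, $K'=\|b\|$ and $\mathscr F^\varepsilon(t)=\sigma(\zeta_i:i\le t/\varepsilon)$. Paths that start in a given compact set remain in a larger compact set. On it, $b$ has a modulus of continuity $\varpi$ in $x$ that is uniform in $\xi$.

With $n=\lfloor t/\varepsilon\rfloor$ and $N=\lfloor\Delta/\varepsilon\rfloor$,

$$\left|\frac{y^\varepsilon(t+\Delta)-y^\varepsilon(t)}\varepsilon-\sum_{k=1}^Nb(y^\varepsilon(t),\xi_{n+k})\right|\le N\varpi(K'\Delta)+4K'.$$

By the uniformity in (2.1), the left side of (1.3), with $H_b$ in place of $H$, is at most $\varpi(K'\Delta)|\alpha|$. If (3.1) is governed by $H$, we take $t=0$, pass to unconditional expectations and let $\Delta\to0$. This gives $H_b=H$.

Conversely, suppose that $H_b=H$. Divide $[t,t+\Delta]$ into $k$ equal parts, apply the estimate to each part, and condition successively. By (1.2), the left side of (1.3) is at most

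$$\varpi(K'\Delta/k)|\alpha|+\bar KK'\Delta(1+|\alpha|).$$

Now let $k\to\infty$. □

PROOF OF THEOREM 3.1. Put $b(x,\cdot)=b_{H(x,\cdot)}$. Lemma 3.1 gives the upper bound in (3.2). To prove that $b$ is continuous, it suffices to show that $\rho(x,y)\to0$ as $y\to x$.

For a unit vector $e$ and $0<r\le t$, convexity places $H(y,re)/r$ between $-H(y,-te)/t$ and $H(y,te)/t$. The same is true with $x$ in place of $y$. Using (1.2) for $|\alpha|\ge t$, we obtain

$$\rho(x,y)\le\bar K|x-y|\Big(1+\frac1t\Big)+\sup_{|e|=1}\frac{H(x,te)+H(x,-te)}t.$$

The last term tends to $0$ with $t$, because $H(x,\cdot)$ is differentiable at $0$. This proves continuity.

Lemma 3.2 now shows that (3.1) is governed by $H$. The lower bound in (3.2) follows from the same lemma and $|\Lambda(w)-\Lambda(w')|\le\|w-w'\|$. □

**COROLLARY 3.1.** *For a Hamiltonian $H$, the following are equivalent.*

(i) *Condition (1.4) holds for some $\kappa$.*

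(ii) *Some algorithm (1.1), with an arbitrary exogenous noise and a bounded $b$ that is Lipschitz in $x$ uniformly in $\xi$, obeys the L.D.P. with functional $S_x$ for every $x$.*

(iii) *There is such an algorithm that has the standard noise with $\mathsf A=[0,1]$ and a continuous $b$, and is governed by $H$.*

*If $d=1$, the infimum of the possible Lipschitz constants is the least $\kappa$ in (1.4).*

PROOF. Theorem 3.1 and the L.D.P. of [5] give (i) ⇒ (iii) ⇒ (ii).

Assume (ii), with Lipschitz constant $\kappa$. By Varadhan's lemma, the limit

$$V_\Delta(x)=\lim_{\varepsilon\to0}\varepsilon\log E_x\,e^{\langle\alpha,x^\varepsilon(\Delta)-x\rangle/\varepsilon}$$

exists and depends only on $S_x$. We may therefore compute it from the algorithm of Theorem 3.1, and (1.3) gives $V_\Delta(x)=\Delta H(x,\alpha)+O(\Delta^2)$.

Now run the algorithm of (ii) from $x$ and from $y$ with the same noise. Gronwall's inequality gives

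$$|V_\Delta(x)-V_\Delta(y)|\le(e^{\kappa\Delta}-1)|x-y|\,|\alpha|.$$

Dividing by $\Delta$ and letting $\Delta\to0$ yields (1.4) with the same $\kappa$. The last assertion follows from this and Theorem 3.1. □

REMARKS. The restriction imposed for finite alphabets is necessary. By (2.1) and convex duality, $L(x,\beta)$ is the minimum of $I(Q)$ subject to $\int b(x,\cdot)\,dQ=\beta$, and $I\le\log m$.

The mean drift $\bar b(x)=\nabla_\alpha H(x,0)$ satisfies $|\bar b(x)-\bar b(y)|\le\rho(x,y)$. If $\dot\phi=\bar b(\phi)$ has unique forward solutions, then the original process and $y^\varepsilon$ can be coupled so as to be exponentially equivalent (Lemma A.2). This applies under (1.4). By Theorem 4.1 below and Osgood's criterion, it also applies to bounded independent steps under (1.2).

## 4. On conditions (1.2) and (1.4)

**4.1. Markov noise.** Suppose that in (1.1) the law of $\xi_n$ given the past is $P^{X_n^\varepsilon}(\xi_{n-1},\cdot)$. The function $H(x,\alpha)$ associated with this model in [5, (4.3)] is the logarithm of the spectral radius of the operator

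$$P^x_\alpha g(\xi)=\int e^{\langle\alpha,b(x,\psi)\rangle}g(\psi)\,P^x(\xi,d\psi)$$

on bounded measurable functions.

**LEMMA 4.1.** *Assume that $b$ is bounded and uniformly Lipschitz in $x$, and that $P^x(\xi,\cdot)\le e^{C|x-y|}P^y(\xi,\cdot)$. Assume also that there are $k\ge1$, $\gamma>0$ and probabilities $\nu_x$ such that $(P^x)^k(\xi,\cdot)\ge\gamma\nu_x$ for all $x$ and $\xi$. Then (1.4) holds.*

PROOF. Comparing kernels gives (1.2), so only small $\alpha$ need be considered.

The powers of $P^x$ converge in norm to a rank one projection, at a geometric rate that is uniform in $x$. Hence there is $\theta<1$ such that the resolvents of the $P^x$ are uniformly bounded on

$$\{s\in\mathbb C:|s|\ge\theta,\ |s-1|\ge(1-\theta)/2\}.$$

There is then $r>0$ such that the same holds for $P^x_{ze}$, for all $x$, all unit vectors $e$ and all complex $z$ with $|z|\le r$.

Let $\Pi^x_z$ be the spectral projection of $P^x_{ze}$ for the circle $|s-1|=(1-\theta)/2$. It has rank one and is holomorphic in $z$. After reducing $r$, we have $\|\Pi_z^x1-1\|\le1/2$. The operator $P^x_{ze}$ is Lipschitz in $x$, and by the resolvent identity so is $\Pi^x_z$. Thus the eigenvalue

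$$\chi_x(z)=P^x_{ze}\Pi^x_z1\big/\Pi^x_z1$$

is holomorphic in $z$ and uniformly Lipschitz in $x$. Since $\chi_x(0)=1$, Schwarz's lemma gives $|\chi_x(z)-\chi_y(z)|\le C'|x-y|\,|z|$. For real $z$ we have $\chi_x(z)=e^{H(x,ze)}\ge1/2$, and (1.4) follows. □

The lemma covers the Lipschitz models of [5, Sections 4.3 and 4.4] when the density bounds hold for one step and the constants are uniform in $x$. For the second model, one adjoins the index of the chosen increment to the noise state. By Corollary 3.1, their functionals already occur in Freidlin's class.

**4.2. Independent steps.** For a probability $\mu$ on $B_K$, put $H_\mu(\alpha)=\log\int e^{\langle\alpha,v\rangle}\mu(dv)$. If $H(x,\cdot)=H_{\mu_x}$ satisfies (1.2), successive conditioning shows that the algorithm with step laws $\mu_x$ is governed by $H$, as in [5, Section 4.2].

Let $\omega_K(\delta)$ be the supremum of $\rho(H_\mu,H_\nu)$ over all probabilities $\mu,\nu$ on $B_K$ such that $|H_\mu(\alpha)-H_\nu(\alpha)|\le\delta(1+|\alpha|)$ for all $\alpha$.

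**THEOREM 4.1.** (i) *For every $d\ge1$ and $K>0$,*

$$\omega_K(\delta)\sim\frac{2K}\pi\,\delta\log\log\frac1\delta\qquad\text{as }\delta\to0.$$

*Consequently, for bounded independent steps satisfying (1.2), the function $b$ of Theorem 3.1 has modulus $O(r\log\log(1/r))$ in $x$ as $r\to0$.*

(ii) *There are step laws $\mu_x$ on $[-1,1]$, $x\in\mathbb R$, with densities between $1/4$ and $3/4$, such that*

$$|H(x,\alpha)-H(y,\alpha)|\le2|x-y|\qquad\text{and}\qquad\rho(6^{-n},0)\ge\frac{6^{-n}\log n}\pi,\quad n\ge1.$$

*No algorithm with exogenous noise and a bounded Lipschitz $b$ has the action functionals of this one.*

The upper bound is related to the Markov–Bernstein inequality for the weight $e^{-|t|}$, whose constant is logarithmic in the degree [16]. Here $\log(1/\delta)$ plays the part of the degree.

**LEMMA 4.2.** *Let $f$ be entire, with $|f(z)|\le2e^{K|\operatorname{Re}z|}$ everywhere and $|f(t)|\le\delta(1+|t|)e^{K|t|}$ for real $t$. Put $R=\log(2/\delta)$ and $\tau=(2K/\pi)\log R$. Then, uniformly in $f$ as $\delta\to0$,*

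$$\sup\{|f'(t)|:t\in\mathbb R,\ |t|\le\tau^{-1/2}\}\le(1+o(1))\,\delta\tau.$$

PROOF. Assume $R\ge2$, and write $z=t+iy$. On the half disc $|z|<R$, $y>0$, consider the bounded harmonic functions

$$u_1(z)=\frac2\pi\left[y\log\frac R{|z|}+t\Big(\frac\pi2-\arg z\Big)\right],\qquad u_2(z)=\frac2\pi\arg\frac{R+z}{R-z}.$$

On the diameter, $u_1=|t|$ and $u_2=0$. On the arc, $u_1\ge|t|-y$ and $u_2=1$. Since $1+|t|\le\sqrt2\,|t+i|$, the maximum principle gives

$$\log\left|\frac{f(z)}{z+i}\right|\le\log(\sqrt2\,\delta)+K(u_1+y)+Ru_2.$$

For $|z|\le1$ we have $u_1\le(2/\pi)y\log R+2$ and $Ru_2\le2$. The lower half disc is treated in the same way, so

$$|f(z)|\le C_K\,\delta\,e^{\tau|y|},\qquad|z|\le1. \tag{4.1}$$

Take any $\delta_k\to0$, corresponding functions $f_k$, and real $t_k$ with $|t_k|\le\tau_k^{-1/2}$. By (4.1), the functions $g_k(z)=f_k(t_k+z/\tau_k)/\delta_k$ form a normal family. Every limit $g$ is entire and satisfies $|g(z)|\le C_Ke^{|\operatorname{Im}z|}$. It is bounded by $1$ on the real axis. Bernstein's inequality [3, Theorem 11.1.2] gives $|g'(0)|\le1$, which proves the lemma. □

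**LEMMA 4.3.** *Let*

$$q_n(v)=\sum_{k=1}^n\binom nk\binom{n+k}k\sin\pi kv,\qquad\Theta_n(t)=2\sum_{k=1}^n\arctan\frac t{\pi k}.$$

*Then $|q_n|\le6^n$, and for real $t$,*

$$\frac12\int_{-1}^1e^{tv}q_n(v)\,dv=\frac{\sinh t}t\,\sin\Theta_n(t).$$

PROOF. The bound follows from $\sum_k\binom nk2^{n+k}=6^n$. Comparing residues gives

$$\frac{e^{i\Theta_n(t)}}t=\frac1t\prod_{j=1}^n\frac{\pi j+it}{\pi j-it}=\sum_{k=0}^n\binom nk\binom{n+k}k\frac{(-1)^k}{t+i\pi k}.$$

Multiply by $\sinh t$, use

$$\frac12\int_{-1}^1e^{(t+i\pi k)v}\,dv=\frac{(-1)^k\sinh t}{t+i\pi k},$$

and take imaginary parts. □

PROOF OF THEOREM 4.1. For the upper bound in (i) we may project onto a line, and so assume $d=1$. The function $f(z)=\int e^{zv}(\mu-\nu)(dv)$ satisfies the hypotheses of Lemma 4.2. Both moment generating functions are at least $e^{-K|t|}$. Hence, for $|t|\le\tau^{-1/2}$,

$$|H_\mu(t)-H_\nu(t)|\le e^{K|t|}|f(t)|\le(1+o(1))\,\delta\tau|t|,$$

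where we used $f(0)=0$. For larger $|t|$, the hypothesis itself gives the bound $\delta(1+\sqrt\tau)|t|$. Thus $\omega_K(\delta)\le(1+o(1))\delta\tau$.

For the lower bound, let $n=\lfloor\log_6(1/\delta)\rfloor$ and $\delta'=\delta/(1+\delta)$. Let $\mu$ and $\nu$ be the images under $v\mapsto(Kv,0,\dots,0)$ of the probability densities $1/2$ and $(1+\delta'q_n)/2$ on $[-1,1]$. By Lemma 4.3,

$$H_\nu(\alpha)-H_\mu(\alpha)=\log\big(1+\delta'\sin\Theta_n(K\alpha_1)\big).$$

This is at most $\delta$ in absolute value. Its derivative in $\alpha_1$ at $0$ is $(2K\delta'/\pi)\sum_{k\le n}1/k$, which is asymptotic to $(2K/\pi)\delta\log\log(1/\delta)$. This proves (i).

For (ii), put $r_n=6^{-n}$ and $\varphi_n(x)=(r_n/2-|x-r_n|)^+$, $n\ge1$. These functions have disjoint supports. Let $\mu_x$ have density $\frac12\big(1+\sum_n\varphi_n(x)q_n(v)\big)$, which lies between $1/4$ and $3/4$. Then

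$$H(x,\alpha)=\log\frac{\sinh\alpha}\alpha+\log\Big(1+\sum_n\varphi_n(x)\sin\Theta_n(\alpha)\Big).$$

The sum is 1-Lipschitz in $x$ and at most $1/12$ in absolute value, which gives the first inequality. The means of $\mu_{r_n}$ and $\mu_0$ differ by $(r_n/\pi)\sum_{k\le n}1/k$, which gives the second. The final assertion follows from Corollary 3.1. □

## 5. Memory

For a function $w$ on $\Xi$ and $n\ge0$, let $\operatorname{var}_nw$ be the supremum of $|w(\xi)-w(\xi')|$ over pairs that agree in the first $n$ coordinates. In Theorem 3.1, continuity gives $\operatorname{var}_nb(x,\cdot)\to0$. We show that one cannot in general have exponential decay. In particular, no finite window of the $\zeta_i$ will do.

**THEOREM 5.1.** *Let $H(x,\cdot)=H_{\mu_x}$ be a Hamiltonian, with every $\mu_x$ carried by $\mathbb Z^d\cap B_K$. Suppose that (3.1) is governed by $H$, with $b$ bounded and continuous. If $\operatorname{var}_nb(x,\cdot)$ decays exponentially for each $x$, then $\mu_x$ does not depend on $x$.*

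Other restrictions on pressure functions of Hölder potentials appear in [15]. Our proof uses complex transfer operators, in the manner of [18].

**LEMMA 5.1.** *Let $w\in C(\Xi)$ satisfy $\operatorname{var}_nw=O(\vartheta^n)$ for some $0<\vartheta<1$. Suppose that $\chi(t)=e^{\Lambda(tw)}$ is the moment generating function of a law with finite support in $\mathbb Z$. Then $\Sigma_Nw(\xi)\in\mathbb Z$ whenever $\sigma^N\xi=\xi$.*

PROOF. Fix $\theta\in(\vartheta,1)$ and $\xi^*\in\Xi$. We work in the Banach algebra of continuous complex functions with finite norm $\|g\|_\theta=\|g\|+\sup_k\theta^{-k}\operatorname{var}_kg$. For complex $z$ define

$$\mathscr L_zg(\xi)=\int_{\mathsf A}e^{zw(a\xi)}g(a\xi)\,\lambda(da),\qquad \mathscr K_ng(\xi)=\int_{\mathsf A^n}e^{z\Sigma_nw(a\xi)}g(a\xi^*)\,\lambda^n(da).$$

We have $\operatorname{var}_k[\Sigma_nw(a\,\cdot)]\le C\vartheta^k$, uniformly in $n$ and $a\in\mathsf A^n$. For fixed $n$ and $z$, the functions $\mathscr K_ng$ with $\|g\|_\theta\le1$ are therefore bounded and equicontinuous, and have $\operatorname{var}_k=O(\vartheta^k)$ uniformly. So $\mathscr K_n$ is compact. Also,

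$$\|g(a\,\cdot)-g(a\xi^*)\|_\theta\le2\theta^n\|g\|_\theta,\qquad\|e^{z\Sigma_nw(a\,\cdot)}\|_\theta\le C_z\,e^{(\operatorname{Re}z)\Sigma_nw(a\xi^*)}.$$

Hence $\mathscr L_z^n-\mathscr K_n$ has norm at most $2C_z\theta^n\mathscr L^n_{\operatorname{Re}z}1(\xi^*)$. By (2.1), the essential spectral radius of $\mathscr L_z$ is at most $\theta\chi(\operatorname{Re}z)$.

The top term of the exponential sum $\chi$ dominates when $\operatorname{Re}z$ is large. Thus $|\chi(z)|>\theta\chi(\operatorname{Re}z)$ on some half plane $\operatorname{Re}z>t_0$. There $\chi(z)-\mathscr L_z$ is a holomorphic family of Fredholm operators of index zero. By the analytic Fredholm theorem [8, Section XI.8], the set where it is not invertible is either discrete or the whole half plane.

For real $t$, the Schauder–Tychonoff theorem gives a probability $\nu$ such that $\nu\mathscr L_t$ is a multiple of $\nu$. By (2.1) the multiplier is $\chi(t)$. Since $\nu$ annihilates the range of $\chi(t)-\mathscr L_t$, this operator is not invertible. The family is therefore nowhere invertible on the half plane.

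Fix $t>t_0$ and let $z=t+2\pi i$, so that $\chi(z)=\chi(t)$. There is $g\ne0$ with $\mathscr L_zg=\chi(t)g$. Then $\chi(t)|g|\le\mathscr L_t|g|$, and the two sides have the same $\nu$-integral. The identity $\nu=\chi(t)^{-n}\nu\mathscr L_t^n$ shows that $\nu$ charges every nonempty open set. Hence $\chi(t)|g|=\mathscr L_t|g|$ everywhere, and iterating shows that $|g|>0$.

We thus have equality in the triangle inequality for the integral defining $\mathscr L_zg$. With $g_0=g/|g|$, this means that $e^{2\pi iw}g_0=g_0\circ\sigma$ everywhere. Multiplying along a periodic orbit proves the lemma. □

PROOF OF THEOREM 5.1. By Lemmas 3.2 and 5.1, each coordinate of $\Sigma_Nb(x,\cdot)$ is an integer at every point of period $N$. These integers are continuous in $x$, and hence constant.

In (2.1) we may replace $a\xi$ by the periodic point $aaa\cdots$, with an error in the exponent of at most $\sum_{k\le N}\operatorname{var}_kw=o(N)$. Thus $\Lambda(w)$ is determined by the sums of $w$ over periodic orbits. It follows that $H(x,\cdot)$, and with it $\mu_x$, does not depend on $x$. □

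REMARK. We do not know the best possible rate of decay of $\operatorname{var}_nb$, nor the best constant in (3.2) for $d>1$.

## 6. Examples: a sign algorithm and a routing problem

Consider the recursive estimate of a median,

$$X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon\operatorname{sgn}(Z_n-X^\varepsilon_n),$$

where the $Z_n$ are i.i.d. with $P\{Z_n>x\}=1/(1+e^x)$. The forcing term is discontinuous, and

$$H(x,\alpha)=\log\cosh(\alpha-x/2)-\log\cosh(x/2).$$

Here $|\partial_xH|\le|\alpha|/2$, and the constant $1/2$ is optimal. By Corollary 3.1, for each $\kappa>1/2$ the same L.D.P. is obeyed by an algorithm (3.1) whose forcing term is continuous and $\kappa$-Lipschitz in $x$. No exogenous noise permits $\kappa<1/2$. By Lemma A.2 the two algorithms can be coupled so as to be exponentially equivalent. By Theorem 5.1 the new forcing term cannot have exponentially fading memory at every state.

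In the routing problem of [5, Section 6], take the noise state to be the line occupancies together with the outcome of the current assignment. This is a finite chain. On the interval $[l,u]\subset(0,1)$ to which the state is confined, each transition probability is a polynomial in $x$ that is either positive or identically zero. The empty state can be reached from every state and can be repeated. After extending the data as constants on either side of $[l,u]$, we may apply Lemma 4.1. The routing Hamiltonian is therefore that of a Lipschitz algorithm with exogenous noise.

## APPENDIX

The first lemma is standard; compare [9] and [10].

**LEMMA A.1.** (i) *For $w\in C(\Xi)$, we have $\max_\Xi\Sigma_Nw/N\to\max_{\mathscr M}\hat w$, and likewise for minima.*

(ii) *Every continuous affine function $a$ on $\mathscr M$ equals $\hat w$ for some $w\in C(\Xi)$ with $\|w\|\le2\|a\|$. If $a>0$, we may take $w>0$.*

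PROOF. (i) Integration gives $\max\Sigma_Nw/N\ge\max\hat w$. For the other direction, take empirical measures along maximizing orbit segments. Their weak limits are invariant.

(ii) The functions $\hat w$ are uniformly dense in the continuous affine functions [19, Proposition 4.5]. For $a\ne0$ we can therefore write $a=\sum_k\hat w_k$ with $\sum_k\|\hat w_k\|<2\|a\|$. Replacing $w_k$ by $\Sigma_{N_k}w_k/N_k$ does not change $\hat w_k$. By (i), we can arrange in this way that $\sum_k\|w_k\|\le2\|a\|$. Take $w=\sum_kw_k$. If $a>0$, one more averaging makes $w$ positive. □

**LEMMA A.2.** *Let $x^\varepsilon$ and $y^\varepsilon$ start at $x$ and be governed by the same Hamiltonian. Assume that $\dot\phi=\bar b(\phi)$ has a unique forward solution from every point. Then they can be coupled so that, for every $\delta>0$,*

$$\lim_{\varepsilon\to0}\varepsilon\log P\{\|x^\varepsilon-y^\varepsilon\|>\delta\}=-\infty.$$

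PROOF. We first show that every $\phi$ with $0<S_x(\phi)<\infty$ is a limit of paths of smaller action. Let $t_1$ be the first time at which all of its action has been spent, so that $\phi$ solves the mean equation after $t_1$. Follow $\phi$ until $t_1-\eta$ and the mean equation thereafter. The new path has smaller action. By compactness and uniqueness, it tends to $\phi$ as $\eta\to0$.

The laws $P_\varepsilon$ and $P'_\varepsilon$ of the two processes are carried by one compact set of Lipschitz paths, in which we take complements. Write $A^\delta$ for the closed $\delta$-neighborhood of $A$. Given $\delta,M>0$, we claim that for small $\varepsilon$,

$$P_\varepsilon(A)\le P'_\varepsilon(A^\delta)+e^{-M/\varepsilon}\qquad\text{for all closed }A.$$

Strassen's theorem [4, Section 11.6] then gives a coupling under which the distance exceeds $\delta$ with probability at most $e^{-M/\varepsilon}$. Letting $\delta\to0$ and $M\to\infty$ slowly with $\varepsilon$ proves the lemma.

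Suppose that the claim fails for sets $A_\varepsilon$ along a sequence, and put $B_\varepsilon=(A_\varepsilon^\delta)^c$. Then

$$P_\varepsilon(A_\varepsilon)>P'_\varepsilon(B^c_\varepsilon)+e^{-M/\varepsilon},\qquad P'_\varepsilon(B_\varepsilon)>P_\varepsilon(A_\varepsilon^c)+e^{-M/\varepsilon}. \tag{A.1}$$

Along a subsequence, the closures of $A_\varepsilon$ and $B_\varepsilon$ converge in $d_{\mathrm H}$ to sets $A$ and $B$ whose points are at least $\delta$ apart. By symmetry we may assume that the unique zero of $S_x$ is not in $A$. Put $s=\min_AS_x>0$. The large deviations upper bound gives $\limsup\varepsilon\log P_\varepsilon(A_\varepsilon)\le-s$, so $s\le M$.

Choose $\psi$ within $\delta/3$ of a minimizer, with $S_x(\psi)<s$. The ball of radius $\delta/3$ about $\psi$ eventually misses $B_\varepsilon$. The lower bound then gives $\liminf\varepsilon\log P'_\varepsilon(B_\varepsilon^c)>-s$, which contradicts (A.1). □
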